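\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumerate}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{note}{Note}
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Short Convergence Proof for the Newton-Type Proximal Gradient Method for Multi-objective Optimization Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of Ansary's global convergence theorem for the Newton-type proximal gradient method in composite multi-objective optimization. The change in an objective function and its Newton model are shown to bound each other once the step is shortened by a fixed factor. Both bounds come from one line of computation. The first controls the Armijo line search, and the second shows that accumulation points are weakly efficient. No subgradient, multiplier or continuity property of the subproblem is needed. A few more lines show that the whole sequence converges to an efficient solution at an explicit linear rate.
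\end{abstract}

\noindent\textbf{AMS classification:} 90C25; 90C29; 49M15; 65K05

\section{Introduction}\label{intro}
The objective functions of a multi-objective problem seldom have a common minimizer, so one looks for points at which they cannot all be improved. Descent methods approach such points without fixing weights in advance: each iteration minimizes the largest of several local models. The steepest descent method \cite{FS} and the Newton method \cite{FGS} do this for smooth problems. The proximal gradient method of Tanabe et al.\ \cite{TFY1} allows a nonsmooth convex term in each objective.

Ansary \cite{A} introduced a Newton-type proximal gradient method, which extends both \cite{FGS} and the single objective method of Lee et al.\ \cite{LSS}. The main theorem of \cite{A} states that every accumulation point of the iterates is critical, provided that the smooth parts are strongly convex with Lipschitz gradients and the initial level set is bounded. Its proof shows that the search directions tend to zero and then passes to the limit in the KKT system of the subproblem.

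Chen et al.\ \cite{CJTY} later obtained convergence of the whole sequence and fast local rates for this method. Quasi-Newton variants are studied by Peng and Ren \cite{PR} and Jiang \cite{J}, and preconditioned variants by Chen and Yang \cite{CY}. In these works too, criticality is characterized through the subproblem, and one has to know how the subproblem behaves along a convergent sequence.

Complexity analysis offers another approach, in which a model is compared directly with function values by shortening the step. For one objective this device appears in Nesterov \cite{N2} and Lee and Wright \cite{LW}, and closely related comparisons of models with different curvatures are used by Karimi et al.\ \cite{KNS} and Karimireddy et al.\ \cite{KSJ}. Tanabe et al.\ \cite{TFY2,TFY3} use such comparisons to obtain a linear rate for the first order multi-objective method with unit steps. The papers \cite{KSJ} and \cite{TFY3} are the closest in technique to the present one, and the device itself is not claimed as new. The observation made here is that a symmetric, pointwise form of it settles both the line search and the optimality of the limit in Ansary's method. It thereby replaces all the auxiliary results of \cite{A}.

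Section \ref{secpre} fixes the notation. The comparison between the objectives and their models is proved in Section \ref{secmodel}. Section \ref{secalg} recalls the algorithm and proves the convergence theorem, followed by two supplements. Section \ref{seccomp} compares the proof with the existing ones.

\section{Preliminaries}\label{secpre}
Let $\Lambda_m=\{1,\dots,m\}$. The problem under study is
\[
(MOP):\qquad \min_{x\in\R^n}\ F(x)=(F_1(x),\dots,F_m(x)),\qquad F_j=f_j+g_j .
\]
As in \cite{A}, each $g_j:\R^n\to\R$ is convex and continuous. Each $f_j:\R^n\to\R$ is twice differentiable, which is needed to define the method. Except in Note \ref{local}, we assume throughout that there are constants $0<\sigma\le L$ such that
\begin{equation}\tag{H}\label{H}
f_j \text{ is $\sigma$-strongly convex and $\nabla f_j$ is $L$-Lipschitz for every } j\in\Lambda_m .
\end{equation}
Here a function $h$ is $\sigma$-strongly convex if $h-\frac{\sigma}{2}\|\cdot\|^2$ is convex. We put
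\[
\kappa:=\sigma/L\in(0,1].
\]

Vectors are compared componentwise. A point $x^*$ is \emph{efficient} if $F(y)\le F(x^*)$ implies $F(y)=F(x^*)$. It is \emph{weakly efficient} if no $y$ satisfies $F(y)<F(x^*)$, and \emph{critical} if
\[
\max_{j\in\Lambda_m}F_j'(x^*;d)\ge 0\qquad\text{for all } d\in\R^n .
\]
A weakly efficient point is critical: if $F_j'(x^*;d)<0$ for all $j$, then $F(x^*+\alpha d)<F(x^*)$ for small $\alpha>0$.

Only the following textbook facts are taken from the literature.

\begin{theorem}[{see \cite[Section 2.1]{N1} and \cite[Chapter 5]{B}}]\label{facts}
A continuous strongly convex function on $\R^n$ has bounded level sets and a unique minimizer. If $f$ is twice differentiable and $\sigma$-strongly convex, and $\nabla f$ is $L$-Lipschitz, then for all $x,d\in\R^n$ the two numbers
\[
\tfrac12 d^T\nabla^2f(x)d\qquad\text{and}\qquad f(x+d)-f(x)-\nabla f(x)^Td
\]
lie between $\frac{\sigma}{2}\|d\|^2$ and $\frac L2\|d\|^2$.
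\end{theorem}

By Taylor's formula, the second number equals $\frac12d^T\nabla^2f(z)d$ for some $z$ on the segment $[x,x+d]$, so its bounds follow from those for the first. The Hessian need not be continuous.

\section{The Newton-type model of the $(MOP)$}\label{secmodel}
The change in $F_j$ along a step $d$, and the model of this change used in \cite{A}, are
\begin{align*}
D_j(x,d)&:=F_j(x+d)-F_j(x),\\
Q_j(x,d)&:=\nabla f_j(x)^Td+\tfrac12d^T\nabla^2f_j(x)d+g_j(x+d)-g_j(x).
\end{align*}
The search direction at $x$ is found from the subproblem
\[
P(x):\qquad \min_{d\in\R^n}\ Q(x,d),\qquad Q(x,d):=\max_{j\in\Lambda_m}Q_j(x,d).
\]
The function $Q(x,\cdot)$ is continuous and $\sigma$-strongly convex, so $P(x)$ has a unique solution $d(x)$. Its optimal value $t(x)$ satisfies $t(x)\le Q(x,0)=0$.

\begin{lemma}\label{comp}
For all $x,d\in\R^n$, $j\in\Lambda_m$ and $0<\alpha\le\kappa$,
\begin{align}
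D_j(x,\alpha d)&\le\alpha\, Q_j(x,d),\label{DQ}\\
Q_j(x,\alpha d)&\le\alpha\, D_j(x,d).\label{QD}
\end{align}
\end{lemma}
\noindent\textbf{Proof:} The function $\ell(d):=\nabla f_j(x)^Td+g_j(x+d)-g_j(x)$ is convex and vanishes at $0$, so $\ell(\alpha d)\le\alpha\ell(d)$. By Theorem \ref{facts}, both $D_j(x,\cdot)$ and $Q_j(x,\cdot)$ lie between $\ell+\frac\sigma2\|\cdot\|^2$ and $\ell+\frac L2\|\cdot\|^2$. Call them $U$ and $V$, in either order. Since $\alpha L\le\sigma$,
\[
U(\alpha d)\le\ell(\alpha d)+\frac L2\alpha^2\|d\|^2\le\alpha\Bigl(\ell(d)+\frac\sigma2\|d\|^2\Bigr)\le\alpha V(d).
\]
The two orders give \eqref{DQ} and \eqref{QD}.\qed

\section{Algorithm and convergence analysis}\label{secalg}
\begin{algo}[Ansary \cite{A}]\label{alg}\leavevmode
\begin{enumerate}[{Step} 1]
\item Fix $x^0\in\R^n$, $r,\beta\in(0,1)$ and a tolerance $\epsilon$. Put $k:=0$.
\item Compute $d^k:=d(x^k)$ and $t^k:=t(x^k)$.
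\item Stop if $\|d^k\|<\epsilon$.
\item Let $\alpha_k$ be the largest $\alpha\in\{1,r,r^2,\dots\}$ for which
\begin{equation}\label{armijo}
D_j(x^k,\alpha d^k)\le\beta\alpha t^k\qquad\text{for all } j\in\Lambda_m.
\end{equation}
\item Put $x^{k+1}:=x^k+\alpha_kd^k$, increase $k$ by one and return to Step 2.
\end{enumerate}
\end{algo}

As usual, statements about convergence refer to the infinite sequence obtained by ignoring Step 3. A run with $\epsilon>0$ is an initial segment of this sequence.

The next result is the main theorem of \cite{A} (Theorem 6 in the arXiv text, Theorem 4.1 in the journal). It is stated there with the further hypothesis that $M:=\{x\in\R^n\mid F(x)\le F(x^0)\}$ is bounded. That hypothesis follows from \eqref{H} and plays no part in the proof below.

\begin{theorem}\label{main}
Suppose \eqref{H} holds. Then Algorithm \ref{alg} is well defined, and every accumulation point of $\{x^k\}$ is weakly efficient, hence a critical point of the $(MOP)$.
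\end{theorem}
\noindent\textbf{Proof:} For $0<\alpha\le\kappa$, inequality \eqref{DQ} and $t^k\le0$ give
\[
D_j(x^k,\alpha d^k)\le\alpha Q_j(x^k,d^k)\le\alpha t^k\le\beta\alpha t^k\qquad\text{for all } j\in\Lambda_m.
\]
Thus \eqref{armijo} can fail only for $\alpha>\kappa$. So $\alpha_k$ exists and $\alpha_k\ge r\kappa$.

For any $y\in\R^n$, the minimality of $t^k$ and inequality \eqref{QD} give
\[
t^k\le Q\bigl(x^k,\kappa(y-x^k)\bigr)\le\kappa\max_{i\in\Lambda_m}\bigl(F_i(y)-F_i(x^k)\bigr).
\]
Hence, by \eqref{armijo}, for every $j\in\Lambda_m$,
\begin{equation}\label{key}
F_j(x^{k+1})-F_j(x^k)\le\beta r\kappa\, t^k\le\beta r\kappa^2\max_{i\in\Lambda_m}\bigl(F_i(y)-F_i(x^k)\bigr).
\end{equation}

Let $x^*$ be an accumulation point. Each sequence $\{F_j(x^k)\}$ is nonincreasing and has a subsequence tending to $F_j(x^*)$, so it converges to $F_j(x^*)$. Letting $k\to\infty$ in \eqref{key} gives
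\[
0\le\max_{i\in\Lambda_m}\bigl(F_i(y)-F_i(x^*)\bigr)\qquad\text{for every } y\in\R^n,
\]
which says that $x^*$ is weakly efficient.\qed

\medskip
The proof of Ansary's theorem is now complete. The rest of this section draws further consequences from \eqref{key}. We use the merit function of \cite{TFY2,TFY3},
\[
u(x):=\sup_{y\in\R^n}\ \min_{i\in\Lambda_m}\bigl(F_i(x)-F_i(y)\bigr),
\]
which satisfies $0\le u(x)\le F_1(x)-\min F_1<\infty$. The first step of the next proof follows \cite[Theorem 5.4]{TFY3}.

\begin{theorem}\label{rate}
Suppose \eqref{H} holds, and put
\[
c:=\beta r\kappa^2\in(0,1),\qquad \rho_k:=\sqrt{8u(x^0)/\sigma}\;(1-c)^{k/2}.
\]
Then $\{x^k\}$ converges to an efficient solution $x^*$, and for every $k$,
\[
\|x^k-x^*\|\le\rho_k,\qquad\|d^k\|\le\frac{\rho_k}{r\kappa}.
\]
In particular, with a tolerance $\epsilon>0$, Algorithm \ref{alg} stops no later than the first $k$ for which $\rho_k<r\kappa\epsilon$.
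\end{theorem}
\noindent\textbf{Proof:} Taking the infimum over $y$ in \eqref{key} gives $F_j(x^{k+1})\le F_j(x^k)-c\,u(x^k)$ for all $j$. Inserting this into the definition of $u$ yields $u(x^{k+1})\le(1-c)u(x^k)$.

Suppose $F(z)\le F(x^k)$. By strong convexity, the midpoint $y$ of $z$ and $x^k$ satisfies $F_i(y)\le F_i(x^k)-\frac\sigma8\|z-x^k\|^2$ for all $i$. So $\frac\sigma8\|z-x^k\|^2\le u(x^k)\le(1-c)^ku(x^0)$. We have shown that
\begin{equation}\label{shrink}
F(z)\le F(x^k)\quad\Longrightarrow\quad\|z-x^k\|\le\rho_k .
\end{equation}
This applies to $z=x^l$ for every $l\ge k$. Therefore $\{x^k\}$ is a Cauchy sequence, its limit $x^*$ satisfies $\|x^k-x^*\|\le\rho_k$, and $r\kappa\|d^k\|\le\|x^{k+1}-x^k\|\le\rho_k$.

Finally, if $F(z)\le F(x^*)$, then $F(z)\le F(x^k)$ for every $k$, and \eqref{shrink} forces $z=x^*$. Hence $x^*$ is efficient.\qed

\begin{note}\label{local}
If the $f_j$ are $\sigma$-strongly convex and have continuous Hessians, then Theorems \ref{main} and \ref{rate} hold without the Lipschitz assumption, with a constant $L$ that depends on $x^0$.

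Indeed, $M$ is compact and the convex function $g_1$ has an affine minorant. So there is a constant $C$ such that
\[
0\ge Q_1(x,d(x))\ge\tfrac\sigma2\|d(x)\|^2-C\bigl(1+\|d(x)\|\bigr)\qquad\text{for all }x\in M.
\]
Thus one closed ball $B$ contains $x$ and $x+d(x)$ for all $x\in M$. Let $L$ bound the norms of the Hessians on $B$. By Taylor's formula, Lemma \ref{comp} holds whenever $x,x+d\in B$. By induction on $k$, the proof of Theorem \ref{main} then gives $x^k\in M$, $\alpha_k\ge r\kappa$, and \eqref{key} for $y\in M$. For $y\notin M$ the right side of \eqref{key} is positive, so \eqref{key} holds as well. The remaining steps do not use the Lipschitz assumption.

For real valued $g_j$, this recovers the convergence result \cite[Theorem 4.2]{CJTY} and adds a rate that is valid from the first iteration.
\end{note}

\section{Comparison with existing proofs}\label{seccomp}
The proof in \cite{A} derives the KKT system of $P(x)$ by subdifferential calculus and uses it to establish three results:
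\begin{enumerate}[(i)]
\item $x$ is critical if and only if $d(x)=0$;
\item if $x^k\to x^*$ and $d(x^k)\to d^*$, then $d^*=d(x^*)$;
\item $t(x)\le-\frac\sigma2\|d(x)\|^2$.
\end{enumerate}
The longest is (ii), which extracts convergent subsequences of multipliers and subgradients and takes limits of the Hessians. Result (iii) gives the bound $\alpha_k\ge(1-\beta)r\kappa$ and the summability of $\|d^k\|^2$, after which (ii) and (i) finish the proof.

Chen et al.\ \cite{CJTY} quote (i)--(iii), and for criticality of the limit they refer to the argument of \cite[Theorem 4.2]{TFY1}. For a regularized subproblem, Peng and Ren \cite[Theorem 1]{PR} prove versions of (i) and (iii), obtain continuity of the direction from the maximum theorem, and then examine rejected steps along a subsequence. Jiang \cite[Theorem 5.1]{J} also uses versions of (i) and (iii), together with continuity of the optimal value.

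The proof of Theorem \ref{main} uses none of (i)--(iii) and never estimates $\|d^k\|$. Its only limit concerns the monotone real sequences $\{F_j(x^k)\}$. It also removes the factor $1-\beta$ from the bound on the step length.

The rate analysis in \cite[Theorem 3.2, Proposition 4.1 and Theorem 5.4]{TFY3} likewise avoids (ii). It compares $u$ with the optimal values of regularized linear models, and it treats a first order method with unit steps. Adapting it to Algorithm \ref{alg} would take those comparisons, a further comparison with $t(x)$, and a separate bound for the Armijo step. Lemma \ref{comp} does all of this work at once, with no auxiliary minimization problem.

\section{Conclusion}
Global convergence of the Newton-type proximal gradient method follows from one inequality between the objectives and their models, applied once in each direction. The same inequality gives linear convergence to an efficient solution and a bound on the number of iterations. The rate is a global guarantee and is not claimed to be sharp; under the hypotheses of \cite{CJTY}, convergence is eventually superlinear or quadratic. The argument relies on a positive lower bound for the Hessians, so problems with singular Hessians or nonconvex smooth parts are not covered.

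\begin{thebibliography}{99}
\bibitem{A} M.~A.~T. Ansary, A Newton-type proximal gradient method for nonlinear multi-objective optimization problems, \emph{Optim. Methods Softw.} 38 (2023), 570--590; arXiv:2205.04200.
\bibitem{B} A. Beck, \emph{First-Order Methods in Optimization}, SIAM, 2017.
\bibitem{CJTY} J. Chen, X. Jiang, L. Tang and X. Yang, On the convergence of Newton-type proximal gradient method for multiobjective optimization problems, arXiv:2308.10140, 2023.
\bibitem{CY} J. Chen and X. Yang, Second-order methods for multiobjective composite optimization: preconditioning strategies, subspace variants and inexact solutions, arXiv:2606.26792, 2026.
\bibitem{FGS} J. Fliege, L.~M. Gra\~na Drummond and B.~F. Svaiter, Newton's method for multiobjective optimization, \emph{SIAM J. Optim.} 20 (2009), 602--626.
\bibitem{FS} J. Fliege and B.~F. Svaiter, Steepest descent methods for multicriteria optimization, \emph{Math. Methods Oper. Res.} 51 (2000), 479--494.
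\bibitem{J} X. Jiang, A nonmonotone proximal quasi-Newton method for multiobjective optimization, arXiv:2310.01751, 2023.
\bibitem{KNS} H. Karimi, J. Nutini and M. Schmidt, Linear convergence of gradient and proximal-gradient methods under the Polyak--{\L}ojasiewicz condition, in \emph{ECML PKDD 2016}, Springer, 795--811.
\bibitem{KSJ} S.~P. Karimireddy, S.~U. Stich and M. Jaggi, Global linear convergence of Newton's method without strong-convexity or Lipschitz gradients, arXiv:1806.00413, 2018.
\bibitem{LW} C.-p. Lee and S.~J. Wright, Inexact successive quadratic approximation for regularized optimization, \emph{Comput. Optim. Appl.} 72 (2019), 641--674; arXiv:1803.01298.
\bibitem{LSS} J.~D. Lee, Y. Sun and M.~A. Saunders, Proximal Newton-type methods for minimizing composite functions, \emph{SIAM J. Optim.} 24 (2014), 1420--1443.
\bibitem{N1} Y. Nesterov, \emph{Introductory Lectures on Convex Optimization}, Kluwer, 2004.
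\bibitem{N2} Y. Nesterov, Gradient methods for minimizing composite functions, \emph{Math. Program.} 140 (2013), 125--161.
\bibitem{PR} J.-W. Peng and J. Ren, Proximal quasi-Newton methods for multiobjective optimization problems, arXiv:2108.00125, 2021.
\bibitem{TFY1} H. Tanabe, E.~H. Fukuda and N. Yamashita, Proximal gradient methods for multiobjective optimization and their applications, \emph{Comput. Optim. Appl.} 72 (2019), 339--361.
\bibitem{TFY2} H. Tanabe, E.~H. Fukuda and N. Yamashita, New merit functions for multiobjective optimization and their properties, arXiv:2010.09333, 2020.
\bibitem{TFY3} H. Tanabe, E.~H. Fukuda and N. Yamashita, Convergence rates analysis of a multiobjective proximal gradient method, \emph{Optim. Lett.} 17 (2023), 333--350; numbering as in arXiv:2010.08217.
\end{thebibliography}

\end{document}
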